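# THE CLARKE-LEDYAEV INEQUALITY UNDER WEAK COMPACTNESS FOR SUMS OF CONVEX AND WEAKLY LOWER SEMICONTINUOUS LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove the Clarke-Ledyaev mean value inequality on two closed, bounded, convex subsets $A,B$ of a Banach space for locally Lipschitz, weakly sequentially lower semicontinuous functions, when the set $A$ carrying the infimum is only weakly compact. We deduce an approximate version for $g+h\circ T$. Here $g$ is proper, convex and lower semicontinuous, $h$ is weakly sequentially lower semicontinuous and Lipschitz on bounded sets, and $T$ is a bounded linear operator with $T(A)$ relatively weakly compact. The condition on $T(A)$ is also necessary for the inequality to hold for all such $B$, $g$ and $h$.

**Key words:** *multidirectional mean value inequality, convex function, weak lower semicontinuity, weak compactness*

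**Mathematics Subject Classification:** *49J52, 49J53, 46B50*

## 1 Introduction

Let $A,B$ be non-empty, closed, bounded, convex subsets of a Banach space, at least one of them compact, and let $f$ be locally Lipschitz on their convex hull $[A,B]$. F. Clarke and Y. Ledyaev proved in [8, Theorem 4.1] that for each $\varepsilon>0$ some Clarke subgradient $\xi$ of $f$ at a point of $[A,B]$ satisfies

$$\inf_A f-\sup_B f<\langle \xi,a-b\rangle+\varepsilon,\quad \forall a\in A,\ \forall b\in B. \tag{1.1}$$

The relation of this result to duality and sandwich theorems is studied in [15, 16]. When $B$ is a single point, there are versions for lower semicontinuous functions that need no compactness, see [3, 9, 11, 20]. M. Hamamdjiev and M. Ivanov [10] treat two sets without compactness, but their conclusion is of another kind: it estimates $\inf_A\xi-\inf_B\xi$, whereas (1.1) estimates $\inf_A\xi-\sup_B\xi$. The result closest to ours is [12, Theorem 1.1], where M. Hamamdjiev and N. Zlateva obtain an approximate form of (1.1) for convex lower semicontinuous functions that are bounded below, one of the sets still being compact.

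Here we remove both the compactness and the lower bound from the latter theorem, and we allow a nonconvex summand. For this summand we determine how much compactness is needed.

Call a function $h$ *weakly lower semicontinuous along a set $C$* at a point $y$ if $h(y)\le\liminf h(y_n)$ for every sequence of the form $y_n=tc_n+x_n$ that converges weakly to $y$, where $t\in[0,1]$, $c_n\in C$ and $\{x_n\}$ is norm convergent. If no point is specified, this is required at all points. Weakly sequentially lower semicontinuous functions have this property for every $C$, and continuous functions have it for every compact $C$. We write $C_\delta:=C+\delta\mathbb B$, where $\mathbb B$ is the closed unit ball, and $\underline{\inf}_Af:=\lim_{\gamma\downarrow0}\inf_{A_\gamma}f$.

Our main theorem reads as follows.

**Theorem 1.1.** *Let $X,Y$ be Banach spaces and let $T:X\to Y$ be a bounded linear operator. Let $A,B\subseteq X$ be non-empty, closed, bounded and convex, and suppose that $C:=\overline{T(A)}$ is weakly compact. Let $f=g+h\circ T$, where $g:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $h:Y\to\mathbb R$ is Lipschitz on bounded sets and weakly lower semicontinuous along $C$. Let $\delta>0$, and let $\alpha<\underline{\inf}_Af$ and $\beta>\sup_Bf$ be real numbers.*

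(a) *There exist $z\in[A,B]_\delta$, $y\in Y$ with $\|y-Tz\|<\delta$, $p\in\partial g(z)$ and $q\in\partial^Ch(y)$ such that*

$$\alpha-\beta<\langle p+T^*q,a-b\rangle,\quad\forall a\in A,\ \forall b\in B.$$

(b) *If $X=Y$ is reflexive, $T$ is the identity and $h$ is weakly sequentially lower semicontinuous, then one can take $y=z$.*

For $T=0$ and $h=0$ this is the inequality for an arbitrary proper, convex, lower semicontinuous function, with no compactness assumption. If $A$ is weakly compact, then $\underline{\inf}_Af=\inf_Af$, as one sees by passing to weakly convergent subsequences. Hence we recover part (a) of [12, Theorem 1.1], and exchanging the names of the sets gives its part (b). (When the supremum is infinite, that theorem only asserts that a subgradient exists near $[A,B]$. This follows by taking both sets equal to one point of $[A,B]\cap\operatorname{dom}f$.)

The main difficulty lies in the nonconvex term. It is handled by the next result, in which the mean value point belongs to $[A,B]$ itself.

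**Theorem 1.2.** *Let $A,B$ be non-empty, closed, bounded, convex subsets of a Banach space $X$, with $A$ weakly compact. Let $f:X\to\mathbb R$ be Lipschitz near each point of $[A,B]$ and weakly lower semicontinuous along $A$ at each such point. Let $\varepsilon>0$, and let $\alpha<\inf_Af$ and $\beta>\sup_Bf$ be real numbers. Then there exist $t\in(0,1]$, $z\in tA+(1-t)B$ and $\xi\in\partial^Cf(z)$ such that $|f(z)-t\alpha-(1-t)\beta|<\varepsilon$ and*

$$\alpha-\beta<\langle\xi,a-b\rangle,\quad\forall a\in A,\ \forall b\in B.$$

This contains the theorem of Clarke and Ledyaev. Indeed, for compact $A$ the semicontinuity assumption holds automatically, and for compact $B$ one applies the result to $-f$ with the sets exchanged.

In both theorems weak compactness is the exact condition on $A$.

**Theorem 1.3.** *Let $T:X\to Y$ be a bounded linear operator between Banach spaces. Let $A\subseteq X$ be closed, bounded and convex, and suppose that $\overline{T(A)}$ is not weakly compact. Then there exist a non-empty, closed, bounded, convex set $B\subseteq X$ and a Lipschitz, weakly sequentially lower semicontinuous $h:Y\to[0,1]$ such that $h\circ T=1$ on $A$, $h\circ T=0$ on $B$, and*

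$$\inf_{a\in A,\,b\in B}\langle T^*q,a-b\rangle\le0,\quad\forall y\in Y,\ \forall q\in\partial^Ch(y).$$

Thus a non-empty, closed, bounded, convex set $A$ is weakly compact if and only if (1.1) holds for all non-empty, closed, bounded, convex $B$ and all Lipschitz, weakly sequentially lower semicontinuous $f$.

Section 2 collects the known results that we use. Theorem 1.2 is proved in Section 3, and Theorem 1.1 is derived from it in Section 4. Section 5 contains the proof of Theorem 1.3, and Section 6 gives examples.

## 2 Preliminaries and Notations

All spaces are real, and products carry the sum norm. Topological terms refer to the norm unless the word "weak" is used. Weak convergence is denoted by $\rightharpoonup$, and $s^+:=\max\{s,0\}$. We use the Eberlein-Šmulian theorem without further mention.

For a function $f$ that is Lipschitz near $x$, put

$$f^\circ(x,d):=\limsup_{x'\to x,\ s\downarrow0}\frac{f(x'+sd)-f(x')}{s},\qquad \partial^Cf(x):=\{\xi\in X^*:\xi\le f^\circ(x,\cdot)\}.$$

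The following facts are in [7, Chapter 2]. The function $f^\circ(x,\cdot)$ is continuous and sublinear, and $f^\circ(\cdot,d)$ is upper semicontinuous. The set $\partial^Cf(x)$ is non-empty and bounded by any Lipschitz constant of $f$ near $x$. If $G$ is convex and continuous, $h$ is locally Lipschitz and $L$ is bounded and linear, then

$$\partial^C(G+h\circ L)(x)\subseteq\partial G(x)+L^*\partial^Ch(Lx). \tag{2.1}$$

For convex $g$, $x\in\operatorname{dom}g$ and $\eta\ge0$, the set $\partial_\eta g(x)$ consists of all $p\in X^*$ such that $\langle p,v\rangle\le g(x+v)-g(x)+\eta$ for every $v$. We write $\partial g:=\partial_0g$.

**Theorem 2.1** (Troyanski [19])**.** *The closed linear span of a weakly compact subset of a Banach space has an equivalent locally uniformly convex norm $\omega$. In particular, $u_n\rightharpoonup u$ and $\omega(u_n)\to\omega(u)$ imply $u_n\to u$.*

**Theorem 2.2** (Mazur-Orlicz [18])**.** *If $P$ is a sublinear functional on a vector space and $D$ is a non-empty convex set, then there is a linear $\xi\le P$ with $\inf_D\xi=\inf_DP$.*

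**Theorem 2.3** (Brøndsted-Rockafellar [6])**.** *Let $g$ be proper, convex and lower semicontinuous on a Banach space, $\eta>0$ and $p_0\in\partial_\eta g(w)$. Then there are $z$ and $p\in\partial g(z)$ with $\|z-w\|\le\sqrt\eta$ and $\|p-p_0\|\le\sqrt\eta$.*

The last two results are needed only in Sections 5 and 6.

**Theorem 2.4** (Kadets-Pełczyński, see [1, Theorem 1.5.6])**.** *If a bounded subset of a Banach space is at a positive distance from $0$ and is not relatively weakly compact, then it contains a basic sequence.*

**Theorem 2.5** (Lin-Sternfeld [17])**.** *If a convex subset $D$ of a normed space is not totally bounded, then there is a Lipschitz map $m_0:D\to D$ with $\inf_{x\in D}\|x-m_0(x)\|>0$.*

## 3 Proof of Theorem 1.2

We move the whole set $A$ towards $B$, keeping $f$ above a prescribed level on it. The motion must stop before it reaches $B$, and a point that stops it is the mean value point.

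Several ingredients come from earlier work. As in [8], the argument rests on a fixed point theorem. Condition (S2) below is a variant of Holsztyński's notion of a universal mapping [13], and Lemma 3.1 follows the ordering argument of Brézis and Browder [5]. Deforming a set according to the derivative at its extremal points is familiar from the proof of the mountain pass theorem in [2]. Weakly continuous, locally finite-dimensional deformations were used by Kryszewski and Szulkin [14], for functionals with a weakly sequentially continuous derivative. We have no such continuity, and use a small multiple of the norm from Theorem 2.1 in its place.

Let $R$ bound the norms of the elements of $A\cup B$. Fix $\eta\in(0,\varepsilon/2)$ with $\alpha+2\eta<\inf_Af$, and set

$$r:=\alpha-\beta+2\eta,\qquad c(t):=\beta+rt.$$

Let $E$ be the closed linear span of $A$. Let $\omega$ be a norm on $E$ given by Theorem 2.1, scaled so that $\omega\le\eta$ on $A$. For $w=(u,v)\in E\times X$ and $t\in[0,1]$ put

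$$\sigma w:=u+v,\qquad\Phi(w):=f(\sigma w)+\omega(u),\qquad Q_t:=tA\times(1-t)B.$$

A map $\varphi:X\times X\to A$ is *simple* if it is a finite sum $\varphi=\sum_i\lambda_ia_i$, where $a_i\in A$ and the functions $\lambda_i:X\times X\to[0,1]$ are weakly continuous with sum $1$. Such a map is weak-to-norm continuous and takes its values in a polytope. Simple maps into $B$ are defined in the same way.

A *sheet* is a pair $(t,S)$, with $t\in[0,1]$ and $S\subseteq Q_t$, such that

(S1) $S$ is weakly compact, and the second coordinates of its points lie in a compact set;

(S2) for every simple $\varphi:X\times X\to A$ there is $w=(u,v)\in S$ with $u=t\varphi(w)$;

(S3) $\Phi\ge c(t)$ on $S$.

The pair $(1,A\times\{0\})$ is a sheet. Here (S2) follows from Brouwer's theorem, applied to $u\mapsto\varphi(u,0)$ on the convex hull of the points $a_i$. Every sheet has $t>0$, because $S\ne\varnothing$ by (S2), while $\Phi<\beta=c(0)$ on $Q_0$.

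For two sheets write $(t',S')\preceq(t,S)$ if

$$t'\le t\quad\text{and}\quad S'\subseteq S+2R(t-t')\mathbb B.$$

This relation is reflexive and transitive. A sheet $(t,S)$ is *terminal* if every sheet $(t',S')\preceq(t,S)$ has $t'=t$.

**Lemma 3.1.** *There exists a terminal sheet.*

*Proof.* Start with any sheet $(t_1,S_1)$. Given $(t_n,S_n)$, let $m_n$ be the infimum of $t'$ over all sheets $(t',S')\preceq(t_n,S_n)$. Choose a sheet $(t_{n+1},S_{n+1})\preceq(t_n,S_n)$ with $t_{n+1}<m_n+1/n$. Put $t:=\lim t_n$ and $\rho_n:=2R(t_n-t)$. Then $\rho_n\to0$ and

$$S_k\subseteq S_n+\rho_n\mathbb B,\quad\forall k\ge n. \tag{3.1}$$

By (S1) and (3.1), the second coordinates of the points of $\bigcup_nS_n$ form a totally bounded set. Let $K$ be its closure, and define

$$S:=Q_t\cap(X\times K)\cap\bigcap_n(S_n+\rho_n\mathbb B).$$

The set $Q_t\cap(X\times K)$ is weakly compact and each $S_n+\rho_n\mathbb B$ is weakly closed, so (S1) holds. Every $w\in S$ is the limit of a sequence $w_n\in S_n$, and $\Phi$ is continuous at $w$. This gives (S3).

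To check (S2), take a simple $\varphi$ and points $w_n=(u_n,v_n)\in S_n$ with $u_n=t_n\varphi(w_n)$. The $u_n$ lie in a bounded finite-dimensional set and $v_n\in K$, so a subsequence of $\{w_n\}$ converges in norm to some $w=(u,v)$. Then $u=t\varphi(w)$ and $v\in K\cap(1-t)B$. By (3.1), $w\in S$.

Thus $(t,S)$ is a sheet, and $(t,S)\preceq(t_n,S_n)$ for all $n$. Any sheet $(t',S')\preceq(t,S)$ satisfies $t'\ge m_n>t_{n+1}-1/n$ for all $n$. Hence $t'=t$. □

From now on $(t,S)$ is a fixed terminal sheet, and

$$M:=\{w\in S:\Phi(w)=c(t)\}.$$

**Lemma 3.2.** *Let $w_n\in S$ and $w_n'\in E\times X$ satisfy $\|w_n-w_n'\|\to0$ and $\limsup\Phi(w_n')\le c(t)$. Then a subsequence of $\{w_n\}$ converges in norm to a point of $M$. In particular, $M$ is compact.*

*Proof.* Write $w_n=(u_n,v_n)$ and $w_n'=(u_n',v_n')$. By (S1) we may assume that $u_n\rightharpoonup u$ and $v_n\to v$, where $w:=(u,v)\in S$. Then $\sigma w_n'\rightharpoonup\sigma w\in[A,B]$, and $\sigma w_n'$ is the sum of $u_n\in tA$ and the $n$-th term of a norm convergent sequence. Hence $\liminf f(\sigma w_n')\ge f(\sigma w)$. Also $\liminf\omega(u_n')\ge\omega(u)$, since $u_n'\rightharpoonup u$.

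On the other hand, $\limsup\Phi(w_n')\le c(t)\le\Phi(w)$. Therefore $\Phi(w)=c(t)$ and $\omega(u_n')\to\omega(u)$. Theorem 2.1 gives $u_n'\to u$, so $w_n\to w\in M$. The last assertion is the case $w_n'=w_n\in M$. □

**Lemma 3.3.** *There is $w\in M$ such that $f^\circ(\sigma w,a-b)\ge r-\eta$ for all $a\in A$ and $b\in B$.*

*Proof.* Suppose not. We first construct simple maps $a(\cdot)$ into $A$ and $b(\cdot)$ into $B$ such that

$$f^\circ(\sigma w,a(w)-b(w))<r-\eta,\quad\forall w\in M. \tag{3.2}$$

If $M=\varnothing$, constant maps will do. Otherwise, for each $w\in M$ pick $a_w\in A$ and $b_w\in B$ with $f^\circ(\sigma w,a_w-b_w)<r-\eta$. This inequality persists at nearby points, and the weak and norm topologies agree on the compact set $M$. So there are finitely many $l_j\in(X\times X)^*$ such that the weakly continuous function

$$\theta_w:=\Big(1-\max_j|\langle l_j,\cdot-w\rangle|\Big)^+$$

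has the following property: $f^\circ(\sigma w',a_w-b_w)<r-\eta$ whenever $w'\in M$ and $\theta_w(w')>0$.

Finitely many of the sets $\{\theta_w>1/2\}$ cover $M$. Denote the corresponding data by $\theta_i,a_i,b_i$, $1\le i\le k$, take any $a_0\in A$, $b_0\in B$, and put

$$\lambda_i:=\frac{\theta_i}{\max\{1/2,\theta_1+\dots+\theta_k\}}\quad(1\le i\le k),\qquad\lambda_0:=1-\sum_{i=1}^k\lambda_i.$$

Since $\lambda_0=0$ on $M$, sublinearity shows that $a(\cdot):=\sum_{i=0}^k\lambda_ia_i$ and $b(\cdot):=\sum_{i=0}^k\lambda_ib_i$ satisfy (3.2).

For $0<s<t$ and $w=(u,v)\in X\times X$ define

$$D_sw:=(u-sa(w),\,v+sb(w)),\qquad S^s:=D_s(S)\cap Q_{t-s}.$$

The map $D_s$ is weakly continuous and $b(\cdot)$ takes its values in a polytope. Hence $S^s$ satisfies (S1). Moreover, $S^s\subseteq S+2Rs\mathbb B$.

To verify (S2) for $(t-s,S^s)$, let $\varphi$ be simple. The map $\frac{t-s}{t}\,\varphi\circ D_s+\frac st\,a(\cdot)$ is simple as well, so there is $w=(u,v)\in S$ with

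$$u-sa(w)=(t-s)\varphi(D_sw).$$

Thus the first coordinate of $D_sw$ lies in $(t-s)A$. The second lies in $(1-t)B+sB=(1-t+s)B$. So $D_sw$ belongs to $S^s$ and is the required point.

Since $(t,S)$ is terminal, (S3) must fail for $(t-s,S^s)$ for every $s\in(0,t)$. Hence there are $s_n\downarrow0$ and $w_n\in S$ such that $w_n':=D_{s_n}w_n$ satisfies

$$\Phi(w_n')<c(t)-rs_n\le\Phi(w_n)-rs_n. \tag{3.3}$$

By Lemma 3.2 we may assume that $w_n\to w\in M$. Put $z_n:=\sigma w_n'$ and $d_n:=a(w_n)-b(w_n)$. Then $\sigma w_n=z_n+s_nd_n$, $z_n\to\sigma w$ and $d_n\to a(w)-b(w)$. The $\omega$-terms of $\Phi(w_n)$ and $\Phi(w_n')$ differ by at most $s_n\omega(a(w_n))\le s_n\eta$, so (3.3) gives

$$\frac{f(z_n+s_nd_n)-f(z_n)}{s_n}>r-\eta.$$

As $f$ is Lipschitz near $\sigma w$, we obtain $f^\circ(\sigma w,a(w)-b(w))\ge r-\eta$. This contradicts (3.2). □

To finish the proof, take $w=(u,v)$ from Lemma 3.3 and let $z:=\sigma w\in tA+(1-t)B$. Theorem 2.2 with $P=f^\circ(z,\cdot)$ and $D=A-B$ yields $\xi\in\partial^Cf(z)$ such that

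$$\langle\xi,a-b\rangle\ge r-\eta>\alpha-\beta,\quad\forall a\in A,\ \forall b\in B.$$

Since $w\in M$, we also have $f(z)-t\alpha-(1-t)\beta=2\eta t-\omega(u)\in[0,2\eta]$. Theorem 1.2 is proved. □

## 4 Proof of Theorem 1.1

As in [12], we regularize $g$ by Hausdorff's inf-convolutions and return to $g$ through Theorem 2.3. To avoid any compactness of $A$, we carry this out in a larger space, where $A$ is represented by $C$. An additional real variable is used in a similar way in [3].

Let $R\ge1$ bound the norms of the elements of $A\cup B$. Fix numbers $\alpha<\alpha'<\alpha''<\underline{\inf}_Af$ and put $\mu:=\max\{\alpha'',\beta\}+1$.

(a) In $Z:=Y\times X\times\mathbb R$ consider the sets

$$A':=C\times\{0\}\times\{1\},\qquad B':=\{0\}\times B\times\{0\},$$

and define $L:Z\to Y$ by $L(u,x,t):=u+Tx$. The set $A'$ is weakly compact. Since $A$ is convex,

$$\mathcal K:=\{((tTa,x,t),\,x+ta):x\in X,\ a\in A,\ t\ge0\}\subseteq Z\times X$$

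is a convex cone. For $(\zeta',w)\in\mathcal K$ we have $L\zeta'=Tw$ and $\|w\|\le R\|\zeta'\|$. Put

$$G_n(\zeta):=\inf\{g(w)+n\|\zeta-\zeta'\|:(\zeta',w)\in\mathcal K\},\qquad F_n:=G_n+h\circ L.$$

A pair that attains this infimum up to $\eta$ will be called an *$\eta$-minimizer* for $\zeta$.

*Step 1. Location of the minimizers.* As $g$ has a continuous affine minorant, there is $m>0$ such that $g(w)\ge-m(1+\|\zeta'\|)$ on $\mathcal K$. Thus

$$g(w)+n\|\zeta-\zeta'\|\ge-m(1+\|\zeta\|)+(n-m)\|\zeta-\zeta'\|. \tag{4.1}$$

For $n>m$ the function $G_n$ is therefore finite, convex and $n$-Lipschitz. Consequently $F_n$ is locally Lipschitz and weakly lower semicontinuous along $A'$.

Let $s\in[0,1]$, $c\in C$, $b\in B$, and suppose that $\zeta=(sc,(1-s)b,s)$ satisfies $F_n(\zeta)\le\mu$. Let $(\zeta',w)=((tTa,x,t),x+ta)$ be an $\eta$-minimizer for $\zeta$, where $\eta\le1$. By (4.1),

$$(n-m)\|\zeta-\zeta'\|\le\mu+1-h(L\zeta)+m(1+\|\zeta\|),$$

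and the right-hand side is bounded on $[A',B']$. Furthermore,

$$\|w-sa-(1-s)b\|\le R\|\zeta-\zeta'\|,\qquad\|Tw-L\zeta\|\le\|L\|\,\|\zeta-\zeta'\|.$$

Hence there are numbers $\rho_n\to0$, independent of $\zeta$ and of the minimizer, such that

$$\operatorname{dist}(w,sA+(1-s)B)\le\rho_n,\qquad\|Tw-L\zeta\|\le\rho_n. \tag{4.2}$$

*Step 2. Values on $A'$ and $B'$.* Since $((0,b,0),b)\in\mathcal K$, we have $\sup_{B'}F_n\le\sup_Bf<\beta$.

We claim that $\inf_{A'}F_n\ge\alpha''$ for large $n$. Otherwise, for infinitely many $n$ there is $\zeta_n\in A'$ with $F_n(\zeta_n)<\alpha''$. Let $(\zeta_n',w_n)$ be a $1/n$-minimizer for $\zeta_n$. By (4.2) with $s=1$, $\operatorname{dist}(w_n,A)\to0$. Since $h$ is Lipschitz on bounded sets, (4.2) also gives

$$f(w_n)\le F_n(\zeta_n)+1/n+h(Tw_n)-h(L\zeta_n)\le\alpha''+o(1).$$

This contradicts $\alpha''<\underline{\inf}_Af$.

*Step 3. The subgradients.* Fix $n>m$ so large that $\inf_{A'}F_n\ge\alpha''$ and $\rho_n<\delta/2$. By Theorem 1.2 and (2.1), there are $\zeta\in[A',B']$ with $F_n(\zeta)\le\mu$, $\pi=(u^*,p_0,\tau)\in\partial G_n(\zeta)$ and $q\in\partial^Ch(y)$, where $y:=L\zeta$, such that

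$$\alpha'-\beta<\langle u^*,Ta\rangle+\tau-\langle p_0,b\rangle+\langle T^*q,a-b\rangle,\quad\forall a\in A,\ \forall b\in B. \tag{4.3}$$

Choose $\eta\in(0,1]$ with $2R\sqrt\eta\le\alpha'-\alpha$ and $(1+\|T\|)\sqrt\eta<\delta/2$. Let $(\zeta',w)$ be an $\eta$-minimizer for $\zeta$. For every $(\zeta'',w'')\in\mathcal K$ the pair $(\zeta'+\zeta'',w+w'')$ lies in $\mathcal K$, so

$$\langle\pi,\zeta''\rangle\le G_n(\zeta+\zeta'')-G_n(\zeta)\le g(w+w'')-g(w)+\eta.$$

The choice $(\zeta'',w'')=((0,x,0),x)$, $x\in X$, shows that $p_0\in\partial_\eta g(w)$. The choice $(\zeta'',w'')=((kTa,-ka,k),0)$, with $k\to\infty$, shows that $\langle u^*,Ta\rangle+\tau\le\langle p_0,a\rangle$ for all $a\in A$. Inserting this in (4.3), we get

$$\alpha'-\beta<\langle p_0+T^*q,a-b\rangle,\quad\forall a\in A,\ \forall b\in B.$$

Now take $z$ and $p\in\partial g(z)$ from Theorem 2.3. Replacing $p_0$ by $p$ changes the right-hand side by at most $2R\sqrt\eta\le\alpha'-\alpha$. By (4.2) and the choice of $n$ and $\eta$, we have $z\in[A,B]_\delta$ and $\|y-Tz\|<\delta$. This proves (a).

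(b) Choose $\gamma\in(0,\delta/2)$ with $\inf_{A_{2\gamma}}f>\alpha''$. By reflexivity, $A_\gamma$ is weakly compact. For $n>m$ put

$$g_n(x):=\inf_{w\in X}\{g(w)+n\|x-w\|\},\qquad f_n:=g_n+h.$$

Then $g_n\le g$, and $g_n$ is convex and $n$-Lipschitz. If $x\in[A_\gamma,B]$, $f_n(x)\le\mu$ and $w$ attains the infimum up to $\eta\le1$, then, as in Step 1,

$$(n-m)\|x-w\|\le\mu+1-h(x)+m(1+\|x\|).$$

So $\|x-w\|\le\rho_n'$ for some numbers $\rho_n'\to0$ independent of $x$ and $w$. It follows that $\inf_{A_\gamma}f_n\ge\alpha''$ for large $n$, since otherwise the argument of Step 2 gives points $w_n\in A_{2\gamma}$ with $\limsup f(w_n)\le\alpha''$.

Let $\ell$ be a Lipschitz constant of $h$ on $[A,B]_{2\delta}$. Fix $n$ so large that, in addition, $\rho_n'<\delta/4$ and $\gamma(n-\ell)\ge2R(1+2\ell)$. Theorem 1.2, applied to $f_n$, $A_\gamma$ and $B$, gives $x\in[A_\gamma,B]\subseteq[A,B]_\gamma$ with $f_n(x)\le\mu$, together with $p_0\in\partial g_n(x)$ and $q_0\in\partial^Ch(x)$, such that

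$$\alpha'-\beta+\gamma\|p_0+q_0\|\le\langle p_0+q_0,a-b\rangle,\quad\forall a\in A,\ \forall b\in B. \tag{4.4}$$

*Case 1.* $\|p_0\|<n$. Let $\{w_k\}$ be a minimizing sequence for $g_n(x)$. From $g(w_k)\ge g_n(w_k)\ge g_n(x)-\|p_0\|\,\|x-w_k\|$ we get $(n-\|p_0\|)\|x-w_k\|\to0$. By lower semicontinuity, $g(x)=g_n(x)$, and so $p_0\in\partial g(x)$. Take $z=y=x$, $p=p_0$ and $q=q_0$.

*Case 2.* $\|p_0\|=n$. Let $w$ attain the infimum defining $g_n(x)$ up to $\eta:=\min\{1,\delta^2/16\}$. For all $v\in X$,

$$\langle p_0,v\rangle\le g_n(x+v)-g_n(x)\le g(w+v)-g(w)+\eta.$$

Theorem 2.3 gives $z$ and $p\in\partial g(z)$ with $\|z-x\|<\delta/2$ and $\|p-p_0\|\le1$. In particular $z\in[A,B]_\delta$. Take any $q\in\partial^Ch(z)$. Then $\|p+q-p_0-q_0\|\le1+2\ell$, and by (4.4), for all $a\in A$ and $b\in B$,

$$\langle p+q,a-b\rangle\ge\alpha'-\beta+\gamma(n-\ell)-2R(1+2\ell)>\alpha-\beta.$$

This proves (b) and the theorem. □

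## 5 Proof of Theorem 1.3

After a translation we may assume that $0\in A$.

*Step 1. Coordinates.* The weak\* closure of $T(A)$ in $Y^{**}$ contains some $y^{**}\notin Y$. Choose $y^*\in Y^*$ with $\langle y^{**},y^*\rangle>1$. The set $\{y\in T(A):\langle y^*,y\rangle>1\}$ still has $y^{**}$ in its weak\* closure, so by Theorem 2.4 it contains a basic sequence. Dividing each term by its value under $y^*$, we obtain a basic sequence $e_n=Tx_n$, $n\ge1$, with $x_n\in A$ and $\langle y^*,e_n\rangle=1$.

Compose $y^*$ with the tail projections of this sequence, which are uniformly bounded, and extend by the Hahn-Banach theorem. This gives a bounded sequence $\{u_k\}$ in $Y^*$ such that $\langle u_k,e_n\rangle$ equals $1$ for $k\le n$ and $0$ for $k>n$. The functionals $v_k:=u_k-u_{k+1}$ are biorthogonal to $\{e_n\}$. Fix $K$ with $|\langle v_k,y\rangle|\le K$ for all $k$ and all $y\in T(A)$.

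*Step 2. A map without approximate fixed points.* Let $\Delta:=\{\lambda\in\ell_\infty:\lambda_k\ge0,\ \sum_k\lambda_k\le1\}$, with the supremum norm. By Theorem 2.5 there are $\rho\in(0,1/2)$ and a Lipschitz map $m_0:\Delta\to\Delta$ such that $\|\lambda-m_0(\lambda)\|_\infty>2\rho$ on $\Delta$. For $w\in\ell_\infty$ put

$$\theta(w):=\min\Big\{\theta\ge\rho:\sum_k(w_k-\theta)^+\le1\Big\},\qquad r(w):=\big((w_k-\theta(w))^+\big)_k\in\Delta.$$

The function $\theta$ is $1$-Lipschitz, so $m:=m_0\circ r:\ell_\infty\to\Delta$ is Lipschitz. For all $w\in\ell_\infty$,

$$m(w)=m\big((\max\{w_k,\rho\})_k\big),\qquad\|w-m(w)\|_\infty>\rho. \tag{5.1}$$

The first relation follows from the definition. If the second failed, then $\lambda:=m(w)$ would satisfy $\lambda_k-2\rho\le(w_k-\rho)^+\le\lambda_k$ for all $k$. This would give $\theta(w)=\rho$ and $\|r(w)-m_0(r(w))\|_\infty\le2\rho$, which is impossible.

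*Step 3. Definition of $h$ and $B$.* Fix a bounded $C^1$ function $\phi:\mathbb R\to\mathbb R$ with $\phi=0$ on $(-\infty,1/2]$, $0\le\phi'\le1/2$ and $\kappa:=\phi(1)>0$. Then $\kappa\le1/4$, so $c:=\kappa\rho/2\le\rho/8$. Choose $M>0$ with $2K/M\le c$. For $y\in Y$ and $k\ge1$ put

$$t(y):=1-\frac{\langle v_1,y\rangle}{M},\quad U_k(y):=\langle u_{3k},y\rangle,\quad V_k(y):=\langle v_{3k+1},y\rangle,\quad W_k(y):=\frac{\langle v_{3k+2},y\rangle}{M},$$

and let $w(y):=(V(y)+W(y))/\kappa\in\ell_\infty$. Define Lipschitz functions on $Y$ by

$$\begin{aligned}
h_1&:=\|V-\phi(t)\,m(w)\|_\infty,\\
h_2&:=\sup_{1\le j\le k}\big[\min\{t^+/2,\ (w_k-\rho/2)^+\}-U_j\big],\\
h_3&:=\limsup_{k\to\infty}\,(|U_k|+|w_k|),\\
h&:=c^{-1}\min\{c,\ \max\{h_1,h_2,h_3\}\},
\end{aligned}$$

where the supremum in $h_2$ runs over both indices. Let

$$B:=Mx_1+M\,\overline{\operatorname{co}}\,\big(\{0\}\cup\{x_{3k+2}-x_{3k}:k\ge1\}\big).$$

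On $T(B)$ we have $t=0$, $U=V=0$ and $W_k\to0$, so $h=0$ there. On $T(A)$ we have $|t-1|\le K/M$ and $\|W\|_\infty\le K/M$. By (5.1), on this set

$$h_1\ge\kappa\|w-m(w)\|_\infty-\|W\|_\infty-|\phi(t)-\kappa|\ge\kappa\rho-2K/M\ge c,$$

so $h=1$ on $T(A)$.

*Step 4. Weak sequential lower semicontinuity.* Let $y_n\rightharpoonup y$ and $h(y_n)\to l$. We must show that $h(y)\le l$, so we may assume that $l<1$ and that $h(y_n)<1$ for all $n$. Then $h_i(y_n)\le c\,h(y_n)$ for $i=1,2,3$.

The function $h_2$ is a supremum of weakly continuous functions, and $h_3$ is a continuous seminorm. Hence $h_2(y)\le cl$ and $h_3(y)\le cl$. Since $V(y_n)\to V(y)$ coordinatewise, the bound $h_1(y)\le cl$ will follow once we show that

$$\phi(t(y_n))\,m(w(y_n))\to\phi(t(y))\,m(w(y)). \tag{5.2}$$

If $t(y)\le1/2$, this holds because $\phi(t(y_n))\to\phi(t(y))=0$ and $m$ is bounded.

Let $t(y)>1/2$. We claim that there is $k_0$ such that $w_k(y_n)\le\rho$ for all $k,n>k_0$. If not, then for each $j$ there are infinitely many $n$ with $t(y_n)>1/2$ and $w_k(y_n)>\rho$ for some $k\ge j$. For these $n$ the bound $h_2(y_n)\le c$ gives $U_j(y_n)\ge\rho/2-c\ge3c$. So $U_j(y)\ge3c$ for all $j$, contrary to $h_3(y)\le c$.

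By the claim, $(\max\{w_k(y_n),\rho\})_k$ converges in $\ell_\infty$ to $(\max\{w_k(y),\rho\})_k$. Now (5.2) follows from (5.1).

*Step 5. A direction of non-increase.* Fix $y\in Y$. It suffices to find $a\in A$ and $b\in B$ with $h^\circ(y,T(a-b))\le0$. If $h_3(y)>c$, then $h$ is constant near $y$, and any $a,b$ will do.

Otherwise $h_3(y)\le\rho/8$, so there is $N\ge1$ such that $w_k(y')<\rho/2$ for all $k>N$ and all $y'$ in a neighbourhood of $y$. Put $\lambda:=\phi'(t(y))\,m(w(y))$, so that $\lambda_k\ge0$ and $\sum_k\lambda_k\le1/2$. Let

$$a:=\tfrac12x_{3N}+\sum_k\lambda_kx_{3k+1}\in A,\qquad b:=Mx_1+M\sum_k\lambda_k(x_{3k+2}-x_{3k})\in B.$$

When $y'$ is replaced by $y'+sT(a-b)$ with $s>0$, the quantities $t$, $V$ and $W$ change by $s$, $s\lambda$ and $-s\lambda$, respectively. Thus $w$ does not change. The increment of $U_j$ is non-negative, is at least $s/2$ for $j\le N$, and tends to $0$ as $j\to\infty$.

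Consequently $h_3$ does not change. For $y'$ near $y$, $h_2$ does not increase: the minimum in its definition grows by at most $s/2$ when $k\le N$, and remains $0$ when $k>N$. Finally, the increment of $h_1$ is at most

$$\big\|s\lambda-\big(\phi(t(y')+s)-\phi(t(y'))\big)\,m(w(y'))\big\|_\infty,$$

which is $o(s)$ as $y'\to y$ and $s\downarrow0$. Hence $h^\circ(y,T(a-b))\le0$, and the theorem is proved. □

## 6 Examples

The first example is covered by Theorem 1.1 but by neither [8] nor [12]. Let $\Omega$ be the unit disc in $\mathbb R^2$ and $X:=W^{1,3}(\Omega;\mathbb R^2)$. Let $g$ be the indicator function of $\{u:|u|\le1\text{ on }\Omega\}$, and

$$h(u):=\int_\Omega|\det\nabla u-1|\,dx.$$

By Hölder's inequality, $h$ is Lipschitz on bounded sets. It is weakly sequentially lower semicontinuous, because $u_n\rightharpoonup u$ implies $\det\nabla u_n\rightharpoonup\det\nabla u$ in $L^{3/2}(\Omega)$, see [4]. The function $f=g+h$ takes the value $+\infty$, and it is not convex, since $f(\pm\mathrm{id})=0<f(0)$. Theorem 1.1(b) applies to $f$ and any non-empty, closed, bounded, convex sets $A\subseteq X$ and $B\subseteq\operatorname{dom}g$.

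The second example shows that the weak lower semicontinuity assumption cannot be deleted from Theorems 1.1 and 1.2. Let $H:=\ell_2$. Composing a map from Theorem 2.5 with the metric projection onto $\mathbb B$, we get a Lipschitz map $m:H\to\mathbb B$ and $\kappa>0$ such that $\|x-m(x)\|\ge\kappa$ on $\mathbb B$. In $X:=H\times H\times\mathbb R$ take

$$A:=\mathbb B\times\{0\}\times\{1\},\qquad B:=\{0\}\times\mathbb B\times\{0\},\qquad f(x,y,t):=\|x-t\,m(x+y)\|.$$

Both sets are weakly compact, $f$ is Lipschitz on bounded sets, $f\ge\kappa$ on $A$ and $f=0$ on $B$. Given $z=(x,y,t)$, let $d:=(m(x+y),-m(x+y),1)\in A-B$. For $z'=(x',y',t')$ and $s>0$,

$$f(z'+sd)-f(z')\le s\,\|m(x+y)-m(x'+y')\|.$$

Hence $\langle\xi,d\rangle\le f^\circ(z,d)\le0$ for every $\xi\in\partial^Cf(z)$, and (1.1) fails for $\varepsilon\le\kappa$.
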